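# Sharp Error Bounds for Sequential MCMC under a Spectral Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case mean squared error of Sequential MCMC with $N$ particles and $n$ levels. We assume only an upper bound $\gamma$ on the relative densities and a spectral gap that outweighs it. The error is of order $\min\{1,N^{-1}+nN^{-\zeta}\}$ with an explicit exponent $\zeta>2$. Thus about $n^{1/\zeta}$ particles are necessary and sufficient. The leading term of the upper bound is the asymptotic variance, and no hyperboundedness is needed.

## 1. Introduction

A Markov chain is a useful tool for integrating against a probability measure only if it comes close to equilibrium in the available time. When no good starting distribution is known, a common remedy is to approach the target $\mu_n$ through intermediate distributions $\mu_0,\dots,\mu_{n-1}$. Sequential MCMC (Del Moral, Doucet and Jasra [4]) does this with a population of $N$ particles. At each level the particles are resampled according to the relative density of consecutive distributions and are then moved by an MCMC kernel. We ask how large $N$ must be, as a function of $n$, when the effort spent on each MCMC move is fixed.

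Schweizer [16, Theorem 3.2] bounds the quadratic error of a weighted version of the particle approximation. Combined with his stability results, this gives an error of order $n/N$ for the output of the algorithm, once $N$ exceeds a multiple of $n$. He assumes that the relative densities are at most $\gamma$, that the kernels contract variances by a sufficiently small factor $1-\rho$, and that they are hyperbounded. The weighted approximation has variance at least of order $n/N$ even when the kernels sample exactly. Hence the linear dependence on $n$ cannot be removed by estimating that variance more carefully.

Our results concern the output itself. Write $1-\rho=\gamma^{-\kappa}$, and for $\kappa>1$ put
$$
\zeta=1+\kappa\,\min_{m\ge1}\frac{m+1}{1+\beta+\dots+\beta^{m-1}},\qquad \beta=\frac{\kappa+1}{2\kappa}. \tag{1.1}
$$
This number lies in $(2\kappa,2\kappa+1]$. For instance, $\kappa=2$ gives $\zeta=31/7$. Theorem 3.1 bounds the mean squared error by $(1+o(1))/N$ times the asymptotic variance, plus a remainder of order $N^{-\kappa}+nN^{-\zeta}$ up to logarithms. Hyperboundedness is not assumed. Theorem 4.1 shows that $\zeta$ is the exact exponent for every $\gamma$ and every $\kappa>1$, even for reversible kernels on finite spaces. It also shows that exponentially many particles can be necessary when $\kappa<1$. The explicit bound in [16, Corollary 5.6] requires $\kappa>7$. Under its hypotheses, the order of the required number of particles thus drops from $n$ to less than $n^{1/14}$.

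The form of (1.1) reflects how the algorithm fails. The descendants of one exceptional particle can take over a fixed fraction of the population, but the system recovers from this. Lasting damage requires that nearly all other particles be displaced. The most probable way to achieve this is a succession of $m$ takeovers, each started by survivors of the previous one.

The closest earlier result under our assumptions is due to Paulin, Jasra and Thiery [15, Theorem 3.1]. They bound the asymptotic variance uniformly in $n$ when $\kappa>1$, and they raise the problem of proving non-asymptotic bounds under similar conditions. Theorem 3.1 solves this problem for their global mixing condition. Eberle and Marinelli [7] treat a continuous-time system using Poincaré and logarithmic Sobolev inequalities. Lee and Santana-Gijzen [11] extend [16] to mixtures, again with hypercontractivity and with $N$ at least linear in $n$.

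Fewer particles are known to suffice under stronger mixing requirements. Bounds uniform in $n$ hold under Dobrushin, minorization or drift conditions; see Del Moral [3], Giraud and Del Moral [9], Whiteley [17], and Del Moral, Gerber and Jasra [5]. Theorem 4.1 shows that a spectral gap alone yields no such bound. Marion, Mathews and Schmidler [12, 13] need only order $\log n$ particles, and [13] allows unbounded weights; see also Le Fay, Chopin and Vihola [10]. However, they require each MCMC move to mix to accuracy of order $1/(nN)$, so their results do not apply to kernels of fixed quality.

Several ingredients of the proofs are borrowed. The martingale and second moment identities are classical [1, 6], and (2.3) is the estimate used in [15] and [16]. The idea of controlling the law of one particle on an event where the empirical normalizing constants are not too small comes from [12]. Attributing a large deviation to one large summand is the truncation method of Fuk and Nagaev [8, 14]. The new ingredients are the analysis of successive takeovers, the recovery argument and the matching examples.

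Unlike [16], we do not compute the constants, which depend only on $\gamma$ and $\rho$. We do not optimize the powers of $\log N$, and we do not treat $\kappa=1$.

Section 2 fixes the setting. Section 3 proves the error bound and Section 4 its optimality. Section 5 discusses running times and dimension dependence.

## 2. Preliminaries

### 2.1. Notation

State spaces are Polish, and functions are bounded and measurable. We write $\mu(f)=\int f\,d\mu$ and $\operatorname{osc}(f)=\sup f-\inf f$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\gamma$ and $\rho$ and may change from line to line. We write $x\lesssim y$ if $x\le C(\log N)^Cy$.

### 2.2. The Measure-Valued Model

For $0\le k\le n$ let $\mu_k$ be a probability measure on $E_k$. We are given functions $g_k>0$ on $E_k$ with $\mu_k(g_k)=1$, and Markov kernels $K_k$ from $E_{k-1}$ to $E_k$, such that
$$
\mu_k=\hat\mu_kK_k,\qquad\text{where }\ \hat\mu_k(dx)=g_{k-1}(x)\,\mu_{k-1}(dx).
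$$
The algorithm does not depend on the normalization of $g_k$. In the main application the spaces coincide, $g_{k-1}=d\mu_k/d\mu_{k-1}$, and $K_k$ leaves $\hat\mu_k=\mu_k$ invariant.

**Assumption 1.** There is $\gamma>1$ with $g_k\le\gamma$ for all $k$.

**Assumption 2.** There is $\rho\in(0,1)$ with $\operatorname{Var}_{\hat\mu_k}(K_kf)\le(1-\rho)\operatorname{Var}_{\mu_k}(f)$ for all $k$ and $f$.

Define $\kappa$ by $1-\rho=\gamma^{-\kappa}$, and let $\alpha=(1-\rho)\gamma=\gamma^{1-\kappa}$. Unless stated otherwise we assume $\kappa>1$, that is, $\alpha<1$.

**Lemma 2.1.** *Let $m$ be the smallest minimizer in (1.1), and put $u_i=\beta^{m-i}(\zeta-1)/\kappa$ for $1\le i\le m$. Then all $u_i>1$, and*
$$
\sum_{i=1}^mu_i=m+1,\qquad(\kappa+1)u_i=(\kappa+1)u_1+(\kappa-1)\sum_{j<i}u_j. \tag{2.1}
$$
*Moreover, $2\kappa<\zeta\le2\kappa+1$.*

*Proof.* The minimum exists since $\beta<1$. The first identity is the definition of $\zeta$. The second follows from $(\kappa+1)u_{i+1}=2\kappa u_i$. The first term of the minimum gives $\zeta\le2\kappa+1$.

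If $m=1$, then $u_1=2$ and $\zeta=2\kappa+1$. If $m\ge2$, then $m-1$ is not a minimizer, so $u_2+\dots+u_m<m$. Hence $u_i\ge u_1>1$, and
$$
2(\zeta-1)=2\kappa u_m=(\kappa+1)u_1+(\kappa-1)(m+1)>4\kappa-2.\qquad\square
$$

The Feynman–Kac propagators are $q_{k-1,k}f=g_{k-1}K_kf$ and $q_{j,k}=q_{j,j+1}\cdots q_{k-1,k}$, with $q_{k,k}$ the identity. They satisfy $\mu_j(q_{j,k}f)=\mu_k(f)$. For a function on $E_k$ we denote the $L_2(\mu_k)$-norm by $\|\cdot\|$. Set
$$
h_{j,k}=q_{j,k}1,\qquad H_j=\max_{j\le k\le n}h_{j,k},\qquad U_{j,x}=H_j1_{\{H_j>x\}}. \tag{2.2}
$$
Note that $h_{j,k}\le\gamma^{k-j}$.

**Lemma 2.2.** *For $j\le k$ we have $\|H_j\|\le C$, $\|q_{j,k}f\|\le C\|f\|$ and*
$$
\|q_{j,k}f-\mu_k(f)h_{j,k}\|^2\le\alpha^{k-j}\operatorname{Var}_{\mu_k}(f). \tag{2.3}
$$
*For $x,x'\ge2$ and $s\le j\le k$,*
$$
\|U_{j,x}\|^2\le Cx^{1-\kappa},\qquad\mu_j(U_{j,x})\le Cx^{-\kappa}, \tag{2.4}
$$
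$$
\mu_s\big(q_{s,j}U_{j,x}\cdot q_{s,k}U_{k,x'}\big)\le Cx(xx')^{-\kappa}+C\big(xx'\gamma^{k-j}\big)^{(1-\kappa)/2}. \tag{2.5}
$$

*Proof.* If $\mu_k(f)=0$, then $q_{k-1,k}f$ is centered and $\|q_{k-1,k}f\|^2\le\gamma\hat\mu_k((K_kf)^2)\le\alpha\|f\|^2$. Iterating gives (2.3).

Since $h_{j,k+1}-h_{j,k}=q_{j,k}(g_k-1)$, the function $\Delta_l=\sum_{k\ge j+l}|h_{j,k+1}-h_{j,k}|$ satisfies $\|\Delta_l\|\le C\alpha^{l/2}$. Also $H_j\le\gamma^l+\Delta_l$. Taking $l=0$ bounds $\|H_j\|$, and then (2.3) bounds $\|q_{j,k}f\|$.

Now let $l$ be maximal with $\gamma^l\le x/2$. Then $U_{j,x}\le2\Delta_l$ and $\alpha^l\le Cx^{1-\kappa}$. Together with $xU_{j,x}\le U_{j,x}^2$, this proves (2.4).

By (2.3), the left side of (2.5) is at most
$$
\mu_k(U_{k,x'})\,\mu_s(H_s\,q_{s,j}U_{j,x})+C\alpha^{(k-j)/2}\|U_{j,x}\|\,\|U_{k,x'}\|.
$$
As $H_s\le x+U_{s,x}$, we have $\mu_s(H_s\,q_{s,j}U_{j,x})\le x\mu_j(U_{j,x})+C\|U_{s,x}\|\|U_{j,x}\|$. Now apply (2.4). $\square$

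### 2.3. The Interacting Particle System

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\mu_0$. Let $\eta_k^N$ be the empirical measure of $\xi_k^1,\dots,\xi_k^N$, and let $\mathcal F_k$ be the history up to time $k$. Each particle at time $k$ independently selects a parent with probability proportional to $g_{k-1}$ and then moves according to $K_k$. Given $\mathcal F_{k-1}$, the $\xi_k^i$ are thus independent with law
$$
\Phi_k(f)=\eta^N_{k-1}(q_{k-1,k}f)\big/\eta^N_{k-1}(g_{k-1}).
$$
The output of the algorithm is $\eta_n^N(f)$. We often omit the superscript $N$.

As in [16], let $\varphi_k=\prod_{j<k}\eta_j(g_j)$ and $\nu_k=\varphi_k\eta_k$. The factor $\varphi_k$ is $\mathcal F_{k-1}$-measurable, and $\varphi_k\Phi_k(f)=\nu_{k-1}(q_{k-1,k}f)$. Therefore
$$
\mathbb E[\nu_k(f)\mid\mathcal F_j]=\nu_j(q_{j,k}f),\qquad j\le k. \tag{2.6}
$$
Writing $q=q_{k-1,k}$, conditional independence also gives
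$$
\mathbb E[\nu_k(f)\nu_k(f')\mid\mathcal F_{k-1}]=\Big(1-\frac1N\Big)\nu_{k-1}(qf)\,\nu_{k-1}(qf')+\frac{\varphi_k}N\,\nu_{k-1}(q(ff')). \tag{2.7}
$$

## 3. Non-asymptotic Error Bounds

The variance in the central limit theorem for $\eta_n^N(f)$ (see [2, 3]) is
$$
\sigma_n^2(f)=\sum_{j=0}^n\|q_{j,n}(f-\mu_n(f))\|^2\le\frac{\operatorname{Var}_{\mu_n}(f)}{1-\alpha},
$$
where the inequality follows from (2.3).

**Theorem 3.1.** *Let Assumptions 1 and 2 hold with $\kappa>1$. There is $C=C(\gamma,\rho)$ such that for all $n\ge0$, $N\ge3$ and bounded $f$,*
$$
\mathbb E\big[|\eta_n^N(f)-\mu_n(f)|^2\big]\le\Big(1+\frac C{\log N}\Big)\frac{\sigma_n^2(f)}N+C(\log N)^C\operatorname{osc}(f)^2\Big(\frac1{N^{\kappa}}+\frac n{N^{\zeta}}\Big).
$$

We first introduce *calm* times, at which the particle system is accurate. We then show that a calm time is soon followed by another, except with probability $\lesssim N^{-\zeta}$. The theorem is deduced in Section 3.3.

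By enlarging $C$, we may assume that $N$ is large in terms of $\gamma,\rho$ and that $n\le N^\zeta$. Put
$$
T=\lceil(\log N)^2\rceil,\qquad S=4T^3,\qquad D=NT^{-13},\qquad\delta=T^{-1/2}.
$$
To avoid boundary cases, insert $2S$ levels before level $0$, with weights $1$ and kernels that sample exactly from $\mu_0$, and relabel the levels from $0$. This preserves the assumptions, the law of the output and $\sigma_n^2(f)$. The increase in $n$ is harmless because $SN^{-\zeta}\lesssim N^{-\kappa}$. On the inserted levels, $H_j=1$ and $\varphi_j=1$.

We say that a statement holds *typically on* an event $A$ if the probability that $A$ occurs and the statement fails is at most $Ce^{-cT}$. This is smaller than any fixed power of $1/N$ for large $N$, so we may combine $N^C$ such statements. All constants are uniform in the times and test functions involved.

### 3.1. Calm Times

Let $b>0$ and a function $0\le F\le b$ be $\mathcal F_{j-1}$-measurable. By Bernstein's inequality, $|\eta_j(F)-\Phi_j(F)|\le(Tb\,\Phi_j(F)/N)^{1/2}+Tb/(3N)$ with probability at least $1-2e^{-T/2}$. Hence, typically,
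$$
|\eta_j(F)-\Phi_j(F)|\le T^{-4}\Phi_j(F)+T^5b/N. \tag{3.1}
$$

Let $G_k$ be the event that $\varphi_j\ge N^{-2}\varphi_i$ for all $i\le j\le k$ with $j-i\le T$.

**Lemma 3.2.** *(a) Let $k\ge j+T$, and let $f$ be a function on $E_k$ with $\|f\|\le N$. Typically on $G_j$,*
$$
|\eta_j(q_{j,k}f)-\mu_k(f)\,\eta_j(h_{j,k})|\le\alpha^{T/4}.
$$
*(b) Let $o\ge T$ and $i=o-T$. There is an event $B_o\in\mathcal F_o$ which holds typically on*
$$
B=G_i\cap\{\eta_i(h_{i,o})\le1+\delta\}\cap\{\varphi_i\le(1+\delta)\varphi_o\}
$$
*and satisfies*
$$
\mathbb E[1_{B_o}\nu_k(f)/\varphi_o]\le(1+4\delta)\,\mu_k(f)\qquad\text{for all }k\ge o,\ f\ge0. \tag{3.2}
$$

*Proof.* (a) By (2.6), the measure $f\mapsto\mathbb E[1_{G_k}\eta_k(f)]$ has a density $d_k\le N^{2\lceil k/T\rceil}$ with respect to $\mu_k$. Its total mass is at most $1$. For $k>T$ and $j=k-T$, (2.6) and (2.3) give
$$
\|d_k\|^2=\mathbb E[1_{G_k}\eta_k(d_k)]\le N^2\mu_j(d_j\,q_{j,k}d_k)\le N^2\|d_j\|\big(C+\alpha^{T/2}\|d_k\|\big).
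$$
If $\|d_j\|\le N^3$, the right side is at most $CN^5+\|d_k\|$. By induction, $\|d_k\|\le N^3$ for all $k$. By Cauchy–Schwarz and (2.3), the quantity in (a), multiplied by $1_{G_j}$, therefore has mean at most $N^4\alpha^{T/2}$. Apply Markov's inequality.

(b) Put $e=2N^3\alpha^{T/2}$. On $B$ we have $\eta_o\le(1+\delta)\nu_o/\varphi_i$. Dropping the last event in the definition of $B$ and conditioning on $\mathcal F_i$, we obtain
$$
\mathbb E[1_B\eta_o(f)]\le(1+3\delta)\mu_o(f)+e\|f\|,\qquad f\ge0.
$$
Let $d$ be the density of the left side, and let $A=\{d>1+4\delta\}$. Taking $f=1_A$ gives $\mu_o(A)\le e^2/\delta^2$. Consequently
$$
\mathbb P[B,\ \eta_o(A)>0]\le N\,\mathbb E[1_B\eta_o(A)]\le5Ne^2/\delta^2.
$$
The event $B_o=B\cap\{\eta_o(A)=0\}$ satisfies (3.2) for $k=o$, and hence for all $k\ge o$ by (2.6). $\square$

Call a time $j$ *quiet* if $\eta_j(U_{j,D})+\Phi_j(U_{j,D})\le T^{-13}$. Call a time $a\ge3T$ *calm* if

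- $G_a$ holds,
- all times in $(a-3T,a]$ are quiet, and
- $\varphi_j\le2\varphi_a$ for $a-3T\le j\le a$.

Denote this event by $\mathcal C_a$. Thanks to the inserted levels, time $S$ is always calm.

**Lemma 3.3.** *Let $0\le f\le1$ be a function on $E_l$.*

*(a) Let $i\le j\le l$ and $j-i\le S$. Typically on the event that all times in $(i,j]$ are quiet,*
$$
\nu_j(q_{j,l}f)=(1+O(T^{-1}))\,\nu_i(q_{i,l}f)+O(T^{-5})\max_{i\le s\le j}\varphi_s.
$$
*(b) Let $a-2T\le j\le a$ and $j\le l$. Typically on $\mathcal C_a$,*
$$
\nu_j(q_{j,l}f)/\varphi_a=(1+O(T^{-1}))\,\mu_l(f)+O(T^{-5}).
$$

*Proof.* Put $F_s=q_{s,l}f$, so that $0\le F_s\le H_s$. Apply (3.1) to $F_s1_{\{H_s\le D\}}$ with $b=D$. If $s$ is quiet, we obtain
$$
|\nu_s(F_s)-\nu_{s-1}(F_{s-1})|\le T^{-4}\nu_{s-1}(F_{s-1})+2T^{-8}\varphi_s.
$$
Iterating at most $S$ times proves (a).

For (b), take $i=a-3T$ and $M=\nu_i(h_{i,i+T})$. Combine (a) with Lemma 3.2(a), applied at time $i$ to $q_{i+T,l}f$. This gives
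$$
\nu_j(q_{j,l}f)=(1+O(T^{-1}))\,\mu_l(f)M+O(T^{-5})\varphi_a.
$$
The case $j=l=a$, $f=1$ shows that $M=(1+O(T^{-1}))\varphi_a$. $\square$

### 3.2. Successive Takeovers

Fix $a\ge3T$, and put $o=a-T$ and $\bar a=\min(a+S,n)$. In the analysis following time $a$, we divide all $\nu_j$ and $\varphi_j$ by $\varphi_o$ without changing notation. Identities (2.6) and (2.7) remain valid from time $o$ on.

By Lemmas 3.3(b) and 3.2(b), typically on $\mathcal C_a$ the event $B_o$ holds and
$$
\nu_j(h_{j,l})=1+O(T^{-1})\qquad\text{for }a-2T\le j\le a,\quad j\le l\le n. \tag{3.3}
$$
For $l=j$ this says $\varphi_j=1+O(T^{-1})$.

Let $\varphi_j^*=\max_{o\le s\le j}\varphi_s$, and let $R_0$ be the power of two in $[4D,8D)$. Call $(j,R,x)$ *admissible* if $a<j\le\bar a$ and both $R$ and $x/D$ are powers of two in $[1,R_0]$. The number of admissible triples is at most a power of $\log N$. For each of them define
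$$
\mathcal E(j,R,x)=\{\varphi_j^*\le R,\ \ \nu_j(U_{j,x})\ge Rx/N\}.
$$

**Lemma 3.4.** *Let $(j,R,x)$ and $(k,R',x')$ be admissible, with $j\le k$ and $R'x'=R_0D$. Then*
$$
\mathbb P[\mathcal C_a\cap\mathcal E(k,R',x')]\lesssim N^{-1}(x')^{-\kappa}, \tag{3.4}
$$
$$
\mathbb P[\mathcal C_a\cap\mathcal E(j,R,x)\cap\mathcal E(k,R',x')]\lesssim N^{-1}\Big((xx')^{-\kappa}+x^{-1}\big(xx'\gamma^{k-j}\big)^{(1-\kappa)/2}\Big). \tag{3.5}
$$

*Proof.* Write $U=U_{j,x}$ and $U'=U_{k,x'}$. Since $x,x'\le N^2$, exceptional probabilities of order $e^{-cT}$ can be absorbed in the right sides. We have $R'x'/N\gtrsim N$, so (3.4) follows from Markov's inequality, (3.2) and (2.4).

By Lemma 3.2(a), (2.4) and (3.3), the $\mathcal F_o$-measurable event
$$
B'=B_o\cap\{\nu_o(q_{o,j}U)\le Cx^{-\kappa},\ \ \nu_o(q_{o,k}U')\le C(x')^{-\kappa}\}
$$
holds typically on $\mathcal C_a$. Condition on $\mathcal F_j$, and then apply (2.7) backwards from $j$ to $o$. Since $\varphi_s^*$ is increasing in $s$ and $\mathcal F_{s-1}$-measurable, this gives
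$$
\mathbb E\big[1_{B'}1_{\{\varphi_j^*\le R\}}\nu_j(U)\nu_k(U')\big]\le C(xx')^{-\kappa}+\frac RN\sum_{s=o+1}^j\mathbb E\big[1_{B_o}\nu_s(q_{s,j}U\cdot q_{s,k}U')\big].
$$
The sum has at most $S+T$ terms, each bounded by (3.2) and (2.5). Divide by $(Rx/N)(R'x'/N)$, and use $Rx/N\ge T^{-13}$ in the first term. Markov's inequality gives (3.5). $\square$

The exponent $\zeta$ enters through the next proposition. Define
$$
Y_a=\max_{a\le k\le l\le\bar a}\nu_k(h_{k,l}).
$$

**Proposition 3.5.** $\ \mathbb P[\mathcal C_a,\ Y_a>4D]\lesssim N^{-\zeta}$.

*Proof.* **Step 1: a large value requires a large particle.** Let $R\in[8,R_0]$ be a power of two, and let $a<j\le l\le\bar a$. Apply (3.1) with $b=DR/\varphi_j$ and $F=h_{j,l}1_{\{h_{j,l}\le b\}}$. If no particle at time $j$ has $\varphi_jh_{j,l}>DR$, we get
$$
\nu_j(h_{j,l})\le(1+T^{-4})\,\nu_{j-1}(h_{j-1,l})+T^{-8}R.
$$
Starting from (3.3), at most $S$ such steps cannot lead above $R/2$. Thus, typically on $\mathcal C_a$, for all such $R$ and all $a\le k\le l\le\bar a$,
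$$
\nu_k(h_{k,l})>R/2\quad\Longrightarrow\quad\varphi_jh_{j,l}(\xi_j^i)>DR\ \text{ for some }j\in(a,k]\text{ and some }i. \tag{3.6}
$$

**Step 2: a chain of large particles.** Suppose that (3.3) and (3.6) hold and that $Y_a>4D$. Choose $k_1\ge a$ minimal such that $\nu_{k_1}(h_{k_1,l_1})>R_0/2$ for some $l_1\in[k_1,\bar a]$. Since $\varphi_s=\nu_{s-1}(h_{s-1,s})$, minimality and (3.3) imply $\varphi^*_{k_1}\le R_0$.

Inductively, suppose that $R_{t-1}\ge8$, $\nu_{k_t}(h_{k_t,l_t})>R_{t-1}/2$ and $\varphi_{k_t}^*\le R_{t-1}$. By (3.6), some particle at a time $j_t\in(a,k_t]$ has $\varphi_{j_t}h_{j_t,l_t}>DR_{t-1}$. Let $R_t$ be the smallest power of two with $R_t\ge\varphi_{j_t}^*$, and put
$$
x_t=DR_{t-1}/R_t.
$$
Since $1\le R_t\le R_{t-1}$, the triple $(j_t,R_t,x_t)$ is admissible. The particle has $h_{j_t,l_t}>x_t$, and it contributes more than $DR_{t-1}/N=R_tx_t/N$ to $\nu_{j_t}(U_{j_t,x_t})$. Therefore
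$$
\mathcal E(j_t,R_t,x_t)\text{ occurs},\qquad\gamma^{l_t-j_t}>x_t.
$$
If $R_t\le4$, stop. Otherwise choose $k_{t+1}=l_{t+1}\in(a,j_t]$ with $\varphi_{k_{t+1}}>R_t/2$ and continue. Such a time exists by the definition of $R_t$ and (3.3).

The $j_t$ decrease strictly, so the construction stops at some index $p$. We have $R_1x_1=R_0D$ and
$$
x_1\cdots x_p=D^pR_0/R_p\ge D^{p+1},\qquad\gamma^{j_1-j_t}\ge x_2\cdots x_t. \tag{3.7}
$$

**Step 3: one or two members of the chain are improbable.** Define $y_t$ by $x_1\cdots x_t=D^{y_t}$, with $y_0=0$, and put
$$
e_t=\frac{\kappa+1}2(y_t-y_{t-1})+\frac{\kappa-1}2\,y_t=\kappa(y_t-\beta y_{t-1}).
$$
Then $\sum_{t=1}^p\beta^{p-t}e_t=\kappa y_p\ge\kappa(p+1)$. By (1.1), some $t$ satisfies $e_t\ge\zeta-1$.

If $t=1$, this means $x_1^{-\kappa}\le D^{1-\zeta}$. If $t\ge2$, then (3.7) gives
$$
x_t^{-1}\big(x_tx_1\gamma^{j_1-j_t}\big)^{(1-\kappa)/2}\le D^{-e_t}\le D^{1-\zeta},
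$$
and Lemma 2.1 gives $(x_tx_1)^{-\kappa}\le D^{-2\kappa}\le D^{1-\zeta}$.

In both cases, an event of the form (3.4) or (3.5) occurs whose bound is $\lesssim N^{-1}D^{1-\zeta}\lesssim N^{-\zeta}$. A union bound over all admissible triples and pairs with this property completes the proof. $\square$

### 3.3. Recovery and Proof of the Error Bound

**Lemma 3.6.** *Typically on $\mathcal C_a\cap\{Y_a\le4D\}$, the following hold.*

*(a) $\varphi_l\ge1/2$ for $a\le l\le\bar a$, and $G_{\bar a}$ occurs.*

*(b) If $a+S\le n$, then some time in $(a,a+S]$ is calm.*

*Proof.* (a) Fix $l$. Define deterministic functions by $v_l=1$ and $v_{j-1}=\min(T^4,q_{j-1,j}v_j)$. Then $v_j\le h_{j,l}$, so
$$
0\le q_{j-1,j}v_j-v_{j-1}\le U_{j-1,T^4}.
$$
By (2.4), $\mu_a(v_a)\ge1-CST^{-4}$. Lemma 3.3(b), applied to $T^{-4}v_a$, then gives $\nu_a(v_a)\ge1-O(T^{-1})$.

For $a<j\le l$ we have $\varphi_j\le4D$, so (3.1) yields
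$$
\nu_j(v_j)\ge(1-T^{-4})\,\nu_{j-1}(v_{j-1})-4T^{-4}.
$$
Thus $\varphi_l=\nu_l(v_l)\ge1-O(T^{-1})$. Now $1/2\le\varphi_j\le4D$ on $[o,\bar a]$, which together with $G_a$ implies $G_{\bar a}$.

(b) Put $a_t=a+4tT^2$, and for $0\le t<T$ let $I_t=(a_t+T^2,a_{t+1}]$. Let $A_t\in\mathcal F_{a_t}$ be the event that
$$
\nu_{a_t}(q_{a_t,l}U_{l,D})\le D^{(1-\kappa)/2}\qquad\text{for all }l\in I_t.
$$
By (a), Lemma 3.2(a) and $Y_a\le4D$, the left side is typically at most $4D(CD^{-\kappa}+\alpha^{T/4})$. So all $A_t$ hold typically on the event under consideration.

Let $Q_t\in\mathcal F_{a_{t+1}}$ be the event that some $l\in I_t$ is not quiet and has $\varphi_l\ge1/2$. On $A_t$, Markov's inequality and (2.6) give
$$
\mathbb P[Q_t\mid\mathcal F_{a_t}]\le4T^{13}\sum_{l\in I_t}\nu_{a_t}(q_{a_t,l}U_{l,D})\le\tfrac12.
$$
Therefore $\mathbb P[\bigcap_t(A_t\cap Q_t)]\le2^{-T}$. Hence, typically, some $I_t$ consists entirely of quiet times.

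Suppose that this interval, of length $3T^2$, contains no calm time. Start at its right endpoint. The third condition for calmness must fail there, so going back by at most $3T$ steps more than doubles $\varphi$. We can repeat this $T$ times. Since $2^T>8D$, this contradicts $1/2\le\varphi_j\le4D$. $\square$

*Proof of Theorem 3.1.* Time $S$ is calm. Apply Proposition 3.5 and Lemma 3.6 to every $a\in[S,n]$. Outside an event of probability $\lesssim nN^{-\zeta}$, we find a calm time $a\in(n-S,n]$ for which the conclusion of Lemma 3.6(a) holds.

For each fixed $a\in(n-S,n]$ and each $l\in(a,n]$, Markov's inequality, (3.2) and (2.4) give
$$
\mathbb P[B_o,\ \varphi_l\ge1/2,\ l\text{ is not quiet}]\le CT^{13}D^{-\kappa}.
$$
There are at most $S^2$ such pairs $(a,l)$. At a further cost $\lesssim N^{-\kappa}$ in probability, all times in $(a,n]$ are therefore quiet.

Now apply Lemma 3.3(a) with $i=a$ and $f=1$, together with (3.3). The case $l=j$ shows that $\max_{a\le s\le n}\varphi_s\le2$. It then follows that
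$$
\nu_j(h_{j,l})=(1+O(T^{-1}))\,\varphi_n\qquad\text{for }n-2T\le j\le l\le n. \tag{3.8}
$$
This statement does not depend on the normalization of $\nu$ and $\varphi$.

From here on take $o=n-T$ and normalize by $\varphi_o$. Assume $\operatorname{osc}(f)=1$, and put $f_j=q_{j,n}(f-\mu_n(f))$. By (3.8), $G_n$ and Lemma 3.2, there is an event $A$ with $\mathbb P[A^c]\lesssim N^{-\kappa}+nN^{-\zeta}$ on which $B_o$ holds and
$$
|\nu_o(f_o)|\le\alpha^{T/4},\qquad(1+\delta)^{-1}\le\varphi_j\le1+\delta\quad(o\le j\le n).
$$
The sum
$$
M=\sum_{j=o+1}^n1_{B_o}1_{\{\varphi_j\le1+\delta\}}\big(\nu_j(f_j)-\nu_{j-1}(f_{j-1})\big)
$$
consists of martingale differences, because the indicators are $\mathcal F_{j-1}$-measurable. By (2.7) and (3.2),
$$
\mathbb E[M^2]\le\frac{1+\delta}N\sum_{j=o+1}^n\mathbb E[1_{B_o}\nu_j(f_j^2)]\le(1+\delta)(1+4\delta)\frac{\sigma_n^2(f)}N.
$$
On $A$ we have $|\eta_n(f_n)|\le(1+\delta)(|M|+\alpha^{T/4})$, and on $A^c$ we have $|\eta_n(f_n)|\le1$. Since $\delta\le1/\log N$, the theorem follows. $\square$

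## 4. Optimality of the Error Bounds

For given $\gamma$ and $\rho$, let $\mathcal R(n,N)$ be the supremum of $\mathbb E[|\eta_n^N(f)-\mu_n(f)|^2]$ over all $0\le f\le1$ and all models satisfying Assumptions 1 and 2.

**Theorem 4.1.** *(a) If $\kappa>1$, then for all $n\ge0$ and $N\ge3$,*
$$
c\min\Big\{1,\ \frac1N+\frac n{N^\zeta(\log N)^C}\Big\}\le\mathcal R(n,N)\le C\min\Big\{1,\ \frac1N+\frac{n(\log N)^C}{N^\zeta}\Big\}.
$$
*(b) If $\kappa<1$, so that $\alpha>1$, then $\mathcal R(n,N)\ge(1-\rho)^2/8$ whenever $N\le\alpha^n$.*

*Both statements remain true if the supremum is restricted to models on a common finite state space with $\hat\mu_k=\mu_k$ and $K_k$ reversible with respect to $\mu_k$.*

We first reduce the last assertion to the others, and then construct and analyze the examples. The theorem is proved at the end of the section.

### 4.1. Reduction to Reversible Kernels

**Lemma 4.2.** *Consider a model with finite state spaces and strictly positive $\mu_k$ that satisfies Assumptions 1 and 2, with any $\kappa>0$. There is a reversible model on a common finite space, with the same $\gamma,\rho$, whose target and particles at each level project onto those of the given model.*

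*Proof.* On $E_0\times\dots\times E_n$ put
$$
\tilde\mu_k=\hat\mu_1\otimes\dots\otimes\hat\mu_k\otimes\mu_k\otimes\dots\otimes\mu_n.
$$
Then $d\tilde\mu_{k+1}/d\tilde\mu_k=g_k(x_k)$. Let $K_k^*(y,x)=\hat\mu_k(x)K_k(x,y)/\mu_k(y)$. The kernel $\tilde K_k$ independently draws $x_k'\sim K_k(x_{k-1},\cdot)$, $x_{k-1}'\sim K_k^*(x_k,\cdot)$, and all other coordinates from their marginals under $\tilde\mu_k$.

If $x\sim\tilde\mu_k$, the pairs $(x_{k-1},x_k')$ and $(x_{k-1}',x_k)$ are independent with the same law. Hence $\tilde K_k$ is reversible.

Up to a swap of two coordinates, $\tilde K_k$ is a tensor product. Each factor preserves constants and means, and has norm at most $\sqrt{1-\rho}$ on centered functions. The same therefore holds for $\tilde K_k$. The required projection at level $k$ is $x\mapsto x_k$. $\square$

### 4.2. A Model with Four States

Let $\kappa>1$ and let $N$ be large. Take $m,u_1,\dots,u_m$ from Lemma 2.1, and put $w_i=\sum_{j\le i}(u_j-1)$. Then $0=w_0<w_1<\dots<w_m=1$. Set
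$$
\epsilon=1/\log N,\qquad\theta=(1-\epsilon)(1-\rho).
$$
Let $\ell_i$ be the smallest integer with $\gamma^{\ell_i}\ge N^{u_i}\log N$, and let $t_i=\ell_1+\dots+\ell_i$, with $t_0=0$. Since $\ell_i=O(\log N)$,
$$
N^{-\kappa u_i}\lesssim\theta^{\ell_i}\le1/N. \tag{4.1}
$$

The model is periodic in time with period $t_m+1$. Its states are the *seed* $\mathsf s$, the *crowd* $\mathsf c$, the *trap* $\mathsf t$ and the *bulk* $\mathsf b$. For $0\le k\le t_m$ we prescribe the masses
$$
\mu_k(\mathsf s)=s_k=s_0(\gamma\theta)^k,\qquad\mu_k(\mathsf c)=z_k,\qquad\mu_k(\mathsf t)=\sqrt\omega,
$$
where $z_0=\epsilon^2$ and $z_k=\epsilon^2(\theta/\gamma)^{t_i-k}$ for $t_{i-1}<k\le t_i$. The bulk carries the remaining mass. The small parameter $\omega>0$ will tend to zero.

For $t_{i-1}<k\le t_i$ we have
$$
s_k\le s_0N^{-(\kappa-1)\sum_{j<i}u_j},\qquad z_k\gtrsim N^{-(\kappa+1)u_i}.
$$
By (2.1), we can therefore choose $s_0=N^{-(\kappa+1)u_1}(\log N)^{-C}$ so that
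$$
s_k\le\epsilon^3z_k\qquad(0\le k\le t_m). \tag{4.2}
$$

The step from $k$ to $k+1$ is defined as follows.

- If $k<t_m$, a seed has weight $\gamma$. It remains a seed with probability $\theta$ and otherwise joins the crowd.
- If $k\notin\{t_0,\dots,t_m\}$, a crowd particle has weight $\gamma$ and stays in the crowd.
- In all other cases, a particle outside the bulk has weight $\omega$ and moves to the trap.
- The weight and the transitions of the bulk are determined by $\mu_k(g_k)=1$ and $\hat\mu_{k+1}K_{k+1}=\mu_{k+1}$.

**Lemma 4.3.** *For large $N$ and sufficiently small $\omega$, this defines a model satisfying Assumptions 1 and 2.*

*Proof.* The complement of the bulk has mass $O(\epsilon^2)$ under both $\mu_k$ and $\hat\mu_{k+1}$. Thus $g_k(\mathsf b)=1+O(\epsilon^2)\in[1-\epsilon,\gamma]$.

The mass that arrives in $\mathsf s$ from outside the bulk is at most $s_{k+1}$. For $\mathsf c$ it is at most $(\theta+\epsilon^3/\theta)z_{k+1}$, by (4.2), and for $\mathsf t$ it is at most $\omega$. None of these exceeds the prescribed mass. So the transition probabilities of the bulk are nonnegative, and they sum to one by conservation of mass.

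To verify Assumption 2, write $K=K_{k+1}$, $\mu=\mu_{k+1}$ and $\hat\mu=\hat\mu_{k+1}$. We may assume $f(\mathsf b)=0$. Use $(x+y)^2\le(1+\epsilon/2)x^2+(1+2/\epsilon)y^2$ and (4.2). The three states other than $\mathsf b$ then contribute to $\hat\mu((Kf)^2)$ at most
$$
\Big(1+\frac\epsilon2\Big)\theta s_{k+1}f(\mathsf s)^2+\big(\theta+O(\epsilon^2)\big)z_{k+1}f(\mathsf c)^2+\omega f(\mathsf t)^2\le\Big(1+\frac\epsilon2\Big)\theta\,\mu(f^2).
$$
The bulk contributes at most $\mu(|f|)^2/\hat\mu(\mathsf b)$. By Cauchy–Schwarz, $\mu(|f|)^2\le C\epsilon^2\mu(f^2)$, so also $\operatorname{Var}_\mu(f)\ge(1-C\epsilon^2)\mu(f^2)$. Altogether,
$$
\operatorname{Var}_{\hat\mu}(Kf)\le\big((1-\rho)(1-\epsilon/2)+O(\epsilon^2)\big)\operatorname{Var}_\mu(f)\le(1-\rho)\operatorname{Var}_\mu(f).\qquad\square
$$

### 4.3. The Probability of Collapse

For fixed $N$ and $n$, the particle system is a finite Markov chain whose initial law and transition probabilities converge as $\omega\to0$. We study the limiting chain. In it, particles of limiting weight zero are never selected unless all particles have weight zero. In that case they all enter the trap and remain there, which we call *collapse*. Otherwise no particle enters the trap. We use $g_k$ and $q_{j,k}$ for the model with $\omega=0$.

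For $i<m$, let $\mathcal A_i$ be the event that at time $t_i$ there is at least one seed and there are fewer than $N^{1-w_i}$ bulk particles. Let $\mathcal A_m$ be the event that the bulk is empty at time $t_m$. This forces collapse in the next step.

**Lemma 4.4.** *On $\mathcal A_{i-1}$, the probability $\mathbb P[\mathcal A_i\mid\mathcal F_{t_{i-1}}]$ is at least $cN\theta^{\ell_i}$ if $i<m$, and at least $c$ if $i=m$.*

*Proof.* Condition on $\mathcal F_{t_{i-1}}$, shift $t_{i-1}$ to $0$, normalize $\varphi_0=1$, and write $\ell=\ell_i$. Call the initial seeds and their descendants the *family*. Call the initial bulk particles and their descendants *outsiders*. At times $1,\dots,\ell$ every particle belongs to one of these groups. All family members have weight $\gamma$ at times $0,\dots,\ell-1$.

**Step 1: the family displaces most outsiders.** Let $F_k$ be the size of the family, let $Z_k=\varphi_kF_k/N$, and let $\nu_k'$ be the part of $\nu_k$ carried by outsiders. With $q=q_{k-1,k}$, conditional independence gives
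$$
\mathbb E[Z_k\mid\mathcal F_{k-1}]=\gamma Z_{k-1},\qquad\mathbb E[\nu_k'(f)\mid\mathcal F_{k-1}]=\nu_{k-1}'(qf),
$$
$$
\mathbb E[Z_k\nu'_k(f)\mid\mathcal F_{k-1}]=\Big(1-\frac1N\Big)\gamma Z_{k-1}\nu'_{k-1}(qf),\qquad\operatorname{Var}(Z_k\mid\mathcal F_{k-1})=\frac\gamma NZ_{k-1}\nu'_{k-1}(g_{k-1}).
$$
Since $\mu_0(h_{0,k})=1$, we have $h_{0,k}(\mathsf b)\le2$. Hence
$$
\mathbb E[\nu'_\ell(1)]\le2\nu_0'(1),\qquad\mathbb E[Z_{k-1}\nu'_{k-1}(g_{k-1})]\le2\gamma^{k-1}Z_0.
$$
Using $Z_0\ge1/N$, we obtain
$$
\operatorname{Var}(\gamma^{-\ell}Z_\ell)\le\frac{2Z_0}N\sum_{k\ge1}\gamma^{-k}\le CZ_0^2.
$$

By the Paley–Zygmund inequality, $Z_\ell\ge\gamma^\ell Z_0/2$ with probability at least some constant $c_0>0$. By Markov's inequality, $\nu_\ell'(1)>4\nu_0'(1)/c_0$ has probability at most $c_0/2$. Also $\nu_0'(1)/Z_0\le N^{1-w_{i-1}}$ on $\mathcal A_{i-1}$. So with probability at least $c_0/2$,
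$$
N-F_\ell\le N\frac{\nu_\ell'(1)}{Z_\ell}\le CN^{2-w_{i-1}}\gamma^{-\ell}\le\frac{CN^{1-w_i}}{\log N}.
$$
Thus $A=\{N-F_\ell<N^{1-w_i}\}$ has probability at least $c_0/2$. Every bulk particle is an outsider and $w_m=1$, so this proves the case $i=m$.

**Step 2: a seed survives.** Let $i<m$, and let $X$ be the number of seeds in the family at time $\ell$. The evolution of the family sizes does not depend on the states or parents of the family members. Given $F_0,\dots,F_\ell$, members therefore choose their parents independently and uniformly within the family. The seed state is retained along each edge of the genealogy independently with probability $\theta$. Since $F_\ell\ge N/2$ on $A$,
$$
\mathbb E[X1_A]=\theta^\ell\,\mathbb E[F_\ell1_A]\ge cN\theta^\ell.
$$

Consider two distinct members at time $\ell$. For $1\le d<\ell$, their ancestral lines first meet $d$ generations back with conditional probability at most $1/F_{\ell-d}$. In that case both are seeds with probability $\theta^{\ell+d}$. If there is no such $d$, both are seeds with probability $\theta^{2\ell}$.

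All particles have weight at least $1-\epsilon$ at times $1,\dots,\ell-1$. Hence $\mathbb E[F_\ell/F_{\ell-d}]\le(\gamma/(1-\epsilon))^d$ for $d<\ell$, with the convention $0/0=0$. Since $\gamma\theta/(1-\epsilon)=\alpha$, we obtain from $F_\ell\le N$ and (4.1) that
$$
\mathbb E[X^2]\le N\theta^\ell\Big(1+N\theta^\ell+\sum_{d\ge1}\alpha^d\Big)\le CN\theta^\ell.
$$
By Cauchy–Schwarz, $\mathbb P[A,\ X\ge1]\ge\mathbb E[X1_A]^2/\mathbb E[X^2]\ge cN\theta^\ell$. $\square$

*Proof of Theorem 4.1.* (a) The upper bound follows from Theorem 3.1. Independent sampling of a fair coin gives $\mathcal R(n,N)\ge1/(4N)$. This proves the lower bound when $N$ is bounded or $n\le t_m=O(\log N)$.

In the remaining case, consider the limiting chain above. At the start of each period, either collapse has occurred or the particles are drawn afresh and independently from $\mu_0$. In the latter case $\mathcal A_0$ has probability at least $Ns_0/2$. By Lemma 4.4 and (4.1), the conditional probability of collapse during the period is then at least
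$$
\pi=cNs_0\prod_{i<m}N\theta^{\ell_i}\gtrsim N^{-\zeta}.
$$
The last inequality holds because, by (2.1),
$$
(\kappa+1)u_1-1+\sum_{i<m}(\kappa u_i-1)=(\kappa+1)u_m+\sum_{i<m}u_i-m=\kappa u_m+1=\zeta.
$$
Take $f=1_{\{\mathsf t\}}$, so that $\mu_n(f)=\sqrt\omega$, and let $\omega\to0$. We get
$$
\mathcal R(n,N)\ge1-(1-\pi)^{\lfloor n/(t_m+1)\rfloor}\ge c\min\{1,\ n\pi/\log N\}.
$$
Together with $\mathcal R(n,N)\ge1/(4N)$, this proves (a).

(b) Put $r=1-\rho$. Use two states $\mathsf s,\mathsf b$ with
$$
\mu_k(\mathsf s)=\tfrac r2\alpha^{k-n},\qquad g_k(\mathsf s)=\gamma,\qquad K_k(\mathsf s,\mathsf s)=r,\qquad K_k(\mathsf b,\mathsf b)=1.
$$
Then $p=\hat\mu_k(\mathsf s)\le1/2$ for $1\le k\le n$, so the weight of $\mathsf b$ lies in $(0,1]$. Assumption 2 reads $r^2p(1-p)\le r\cdot rp(1-rp)$, which is true.

If $N\le\alpha^n$, then with probability at least $1/2$ no particle starts in $\mathsf s$. On that event the error for $f=1_{\{\mathsf s\}}$ equals $r/2$.

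The last assertion of the theorem follows from Lemma 4.2. $\square$

## 5. Running Times and Dimension Dependence

Suppose that $K_k$ consists of $t$ steps of a $\mu_k$-invariant chain, each of which contracts centered functions in $L_2(\mu_k)$ by a factor $e^{-\lambda}$. Assumption 2 then holds with any $\kappa\in(0,2\lambda t/\log\gamma]$. The next corollary shows that a running time independent of $n$ and $N$ allows $N$ to be an arbitrarily small power of $n$.

**Corollary 5.1.** *Let $\vartheta\in(0,1)$, and suppose that*
$$
t\ge\Big(1+\frac1\vartheta\Big)\frac{\log\gamma}{4\lambda},\qquad N\ge\max(3,n^\vartheta).
$$
*Then, with $C$ depending only on $\gamma$ and $\vartheta$,*
$$
N\,\mathbb E\big[|\eta_n^N(f)-\mu_n(f)|^2\big]\le\sigma_n^2(f)+\frac{C\operatorname{osc}(f)^2}{\log N}.
$$

*Proof.* Apply Theorem 3.1 with $\kappa=(1+1/\vartheta)/2>1$. By Lemma 2.1, $\zeta-1/\vartheta>1$. Hence both $N^{-\kappa}$ and $nN^{-\zeta}$ are smaller than $1/N$ by a positive power of $N$. Finally, $\sigma_n^2(f)\le C\operatorname{osc}(f)^2$. $\square$

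In the product example of [16, Section 6], the number of levels and the cost of one move are both proportional to the dimension $d$, while $\gamma$ and the mixing constants do not depend on $d$. Taking $N$ proportional to $n$ leads there to a cost of order $d^3$ for fixed accuracy. For the same algorithm, Theorem 3.1 gives $d^{2+1/\zeta}$ up to logarithms, and a Poincaré inequality replaces the logarithmic Sobolev inequality. Smaller powers of $d$ can be obtained with shorter paths and running times that grow with $nN$, as in [10, 13].
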